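# The Dependence on the Past Hidden by I.I.D. Residuals in CHARN Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A CHARN model is usually validated by checking that its residuals are i.i.d. with the postulated density. We ask how wrong a model can be if it passes this check exactly and its conditional mean and variance, given the whole past, are also exactly right. The error is measured by the mutual information between a residual and the past. We consider infinitely smooth models satisfying a stability condition and a non-degeneracy condition. We show that the supremum of the error, over stationary ergodic processes in a shrinking neighborhood of the model, tends to the sum of its positive Lyapunov exponents. The main step is the construction of processes that approach this value, for every dimension and order. For scalar first-order models, the supremum is the positive part of the exponent, even when any fixed number $m\ge2$ of consecutive observations must have exactly the law given by the model. An example shows that assuming the noise to be i.i.d. and uncorrelated with the past does not identify its density.

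**Keywords:** nonlinear heteroscedastic model; model validation; residuals; Lyapunov exponents

## 1. Introduction

Conditional heteroscedastic autoregressive nonlinear (CHARN) models [1] describe a $k$-dimensional time series by

$$X_t=T(Y_t)+V(Y_t)\varepsilon_t,\qquad t\in\mathbb Z, \tag{1}$$

where $Y_t=(X_{t-1}^\top,\dots,X_{t-p}^\top)^\top\in\mathbb R^d$, $d=pk$, the matrix $V(y)$ is positive definite, and the $\varepsilon_t$ are i.i.d. with a standardized density $f$.

Ngatchou-Wandji, Ltaifa, Njamen Njomen and Shen [2] study the kernel estimation of $f$. They assume that the process is stationary and ergodic, and that the noise is i.i.d. and *uncorrelated* with the past. They do not assume it to be independent of the past. Their motivation is validation: a model is accepted when its residuals look i.i.d. and the postulated density lies between confidence bounds. This work asks what such a validation proves when it succeeds perfectly.

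Fix $(T,V,f)$. Let $P$ be the law of the stationary solution of (1) in which $\varepsilon_t$ is independent of $\mathcal F_t=\sigma(Y_s,\ s\le t)$. For any process $(X_t)$, the residuals are $\varepsilon_t=V^{-1}(Y_t)[X_t-T(Y_t)]$. We call a stationary ergodic law $Q$ **admissible** if, under $Q$:

**(C1)** the residuals are i.i.d. with density $f$;

**(C2)** $\mathbb E[\varepsilon_t\mid\mathcal F_t]=0$ and $\mathbb E[\varepsilon_t\varepsilon_t^\top\mid\mathcal F_t]=\mathrm{Id}$.

By (C1), every function of the residuals, including their kernel density estimator and its confidence bounds, has the same distribution under $Q$ as under $P$. By (C2), $T$ and $V^2$ are the true conditional mean and variance. The error that remains is

$$I(Q)=I(\varepsilon_0;\mathcal F_0)=\mathbb E_Q\,\mathrm{KL}\big(\mathcal L(\varepsilon_0\mid\mathcal F_0)\,\|\,\nu\big),$$

where $\nu$ is the law with density $f$. This is the mean loss in logarithmic score of a forecaster who trusts the model. It vanishes only for $Q=P$.

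Let $\lambda_1\ge\dots\ge\lambda_d$ be the Lyapunov exponents of the model and $\Lambda=\sum_i\max(\lambda_i,0)$. Let $\|Q-P\|_m$ be the total variation distance between the laws of $(X_1,\dots,X_m)$. Under assumptions (A1)–(A4) below, our main result (Proposition 5) is

$$\lim_{m\to\infty}\ \sup\big\{I(Q):\ Q\text{ admissible},\ \|Q-P\|_m\le 1/m\big\}=\Lambda. \tag{2}$$

In particular, no model of this class with $\lambda_1>0$ can be validated by its residuals. Moreover, every value in $[0,\lambda_1+\dots+\lambda_d)$ is attained with $\|Q-P\|_m=0$, for any given $m$ (Proposition 3).

Section 2 reviews earlier work and gives the assumptions and the upper bound. Section 3 treats models that expand volume, and Section 4 treats the general case. Examples are given in Section 5 and conclusions in Section 6. The external results used are stated in Appendix A.

## 2. On the Validation by Residuals

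### 2.1. A Short Review

A correct density forecast has i.i.d. uniform probability integral transforms [3,4]. Refs. [5,6] give incorrect forecasts with the same property; see also [7]. These examples involve random variables other than the past observations. The noncausal solution of an explosive AR(1) equation also has i.i.d. residuals that depend on the past, but it violates (C2), and $P$ does not exist.

In the language of random dynamical systems, a stationary law satisfying (C1) is an invariant measure, and $P$ is the Markov one. The invariance principle of [8–10] bounds relative entropies by Lyapunov exponents. In particular, Ref. [9] shows that a non-Markovian invariant measure needs a positive exponent. Ref. [11] obtains an exact formula for the Furstenberg entropy of stationary measures. Ref. [12] shows that a positive exponent may prevent a uniformly ergodic autoregression from forgetting its initial condition along a given noise path.

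These works analyze a given measure. The upper bound in (2) is an inequality of their type, and we claim no novelty for it. Our contribution is the converse, that is, the construction of admissible laws which approach the bound. We know of no earlier result of this kind. The idea of transmitting information through outputs that remain i.i.d. comes from feedback communication [13]. Other borrowed ideas are credited where they are used.

### 2.2. Some Properties of the Model

For $y=(y_1,\dots,y_p)\in\mathbb R^d$ and $e\in\mathbb R^k$, put

$$F_e(y)=(T(y)+V(y)e,\ y_1,\dots,y_{p-1}),\qquad J(y,e)=|\det DF_e(y)|.$$

Then $Y_n=\Phi_n(Y_0)$, where $\Phi_n=F_{\varepsilon_{n-1}}\circ\dots\circ F_{\varepsilon_0}$. We assume throughout Sections 2–4:

**(A1)** $f$ is positive, continuous and bounded, with mean zero and identity covariance.

**(A2)** $T$ and $V$ are $C^\infty$, their derivatives of each order $\ge1$ are bounded, and $V^{-1}$ is bounded.

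**(A3)** For some norm $|\cdot|$ and some $\alpha\in(0,1]$, one has $|F_e(y)|\le a(e)|y|+b(e)$, with $\int a^\alpha d\nu<1$ and $\int b^\alpha d\nu<\infty$.

**(A4)** For some $c>0$, $\iint J(y,e)^{-c}(1+\|y\|)^{-1/c}f(e)\,de\,dy<\infty$.

**Remark 1.** Assumption (A3) concerns large states only and is compatible with $\lambda_1>0$. By (A2), $\|D^jF_e\|_\infty\le C_j(1+\|e\|)$ for $j\ge1$. Hence $\log^+\|D^j\Phi_n\|_\infty$ is integrable under (C1).

**Proposition 1.**

(i) *The Markov chain defined by the model has a unique invariant law $\pi$. It has a positive bounded density, and $\|\mathcal L(Y_n\mid Y_0=y)-\pi\|_{TV}\le C(1+\|y\|^\alpha)\varrho^n$ for some $\varrho<1$. In particular, $P$ is ergodic.*

(ii) *Let $Y_{t+1}=F_{\varepsilon_t}(Y_t)$, where the $\varepsilon_t$ are i.i.d. with law $\nu$ but may depend on the past states. If $(Y_t)$ is stationary, or starts in $[0,1]^d$, then $\mathbb E\|Y_t\|^\alpha\le C$, where $C$ depends only on the model.*

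(iii) *Put $\chi(y,e)=\log(2+\|e\|)+\log^-J(y,e)$. If $\varepsilon\sim\nu$, the density of $(Y,\varepsilon)$ is at most $C'f(e)$, and $\mathbb E\|Y\|^\alpha\le C'$, then $\mathbb E\chi^2(Y,\varepsilon)$ is bounded in terms of $C'$.*

(iv) *There is a Borel function $U$ such that, for $\varepsilon\sim\nu$, the variable $U(\varepsilon)$ is uniform on $[0,1)$, $\mathbb E[\varepsilon\mid U]=0$ and $\mathbb E[\varepsilon\varepsilon^\top\mid U]=\mathrm{Id}$.*

**Proof.** (i) The $p$-step transition density is positive, bounded and continuous, and (A3) is a drift condition for $|y|^\alpha$. Apply Theorem A1.

(ii) Iterating (A3) gives

$$|Y_t|\le|Y_{t-n}|\prod_{i=1}^na(\varepsilon_{t-i})+\sum_{j=1}^nb(\varepsilon_{t-j})\prod_{i<j}a(\varepsilon_{t-i}).$$

The sum involves only the noise, and its $\alpha$-th moment is bounded. In the stationary case, the first term tends to $0$ in probability as $n\to\infty$. In the other case, take $n=t$.

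(iii) Use $\log^-J\le c^{-1}\log^+[J^{-c}(1+\|y\|)^{-1/c}]+c^{-2}\log(1+\|y\|)$, the inequality $(\log^+x)^2\le x$, and (A4).

(iv) By Theorem A2, every Borel set $B$ splits into two parts on which $\int(1,e,ee^\top)d\nu$ takes the same value. Starting from $\mathbb R^k$, repeat this splitting, and let the successive choices be the binary digits of $U$. The conditional moments are correct given any finite number of digits, and hence given $U$. $\square$

By (iv), every probability density of the form $\gamma(U(e))f(e)$ has mean zero and identity covariance. This is how we shall obtain (C2).

Let $[y]$ be the half-open cube containing $y$ in the grid of side $\delta\le1$. Let $A_R(y)=[y]$ if this cube meets the ball $B(0,R)$, and $A_R(y)=*$ otherwise. Apply Gibbs' inequality with weights proportional to $(1+\|z\|)^{-d-1}$ on the grid. When $\mathbb E\|Y\|^\alpha<\infty$, this gives

$$H([Y])<\infty,\qquad H([Y]\mid A_R(Y))\le C_\delta\,\mathbb E\big[\log(2+\|Y\|);\ \|Y\|>R\big]. \tag{3}$$

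### 2.3. The Upper Bound

For a matrix $M$ with singular values $s_1\ge\dots\ge s_d$, the quantity $\omega(M)=\prod_i\max(1,s_i)=\max_{0\le u\le d}\|\wedge^uM\|$ is submultiplicative. The exponents of the model are the $P$-almost sure limits $\lambda_i=\lim n^{-1}\log s_i(D\Phi_n(Y_0))$. For a stationary $Q$ satisfying (C1), put

$$\Lambda(Q)=\lim_n\frac1n\mathbb E_Q\log\omega(D\Phi_n(Y_0))=\inf_n\frac1n\mathbb E_Q\log\omega(D\Phi_n(Y_0)).$$

Then $\Lambda(P)=\Lambda$. By Remark 1, $\Lambda(Q)\le C_0$ for a constant $C_0$ not depending on $Q$. We write $\varepsilon_i^j=(\varepsilon_i,\dots,\varepsilon_j)$.

**Proposition 2.** *If $Q$ is stationary and satisfies (C1), then $I(Q)\le\Lambda(Q)$.*

**Proof.** Let $\varepsilon^-=(\varepsilon_t)_{t<0}$. By stationarity,

$$H([Y_0]\mid\varepsilon^-)=H([Y_n]\mid\varepsilon^-,\varepsilon_0^{n-1})\le H([Y_0]\mid\varepsilon^-,\varepsilon_0^{n-1})+H([Y_n]\mid[Y_0],\varepsilon_0^{n-1}).$$

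Since $\varepsilon_0^{n-1}$ is independent of $\varepsilon^-$, it follows that

$$I([Y_0];\varepsilon_0^{n-1})\le I([Y_0];\varepsilon_0^{n-1}\mid\varepsilon^-)\le H([Y_n]\mid[Y_0],\varepsilon_0^{n-1}).$$

By Taylor's formula, $\Phi_n([Y_0])$ meets at most $C_d\,\omega(D\Phi_n(Y_0))(1+\delta\|D^2\Phi_n\|_\infty)^d$ cubes. Letting $\delta\to0$ along dyadic values gives

$$I(Y_0;\varepsilon_0^{n-1})\le\mathbb E_Q\log\omega(D\Phi_n(Y_0))+\log C_d.$$

By the chain rule and (C1), the left-hand side equals $\sum_{j<n}I(\varepsilon_0;Y_{-j},\dots,Y_0)$. These terms increase to $I(Q)$. Divide by $n$ and let $n\to\infty$. $\square$

## 3. The Volume-Expanding Models Case

Here we assume that $\Sigma=\lambda_1+\dots+\lambda_d=\mathbb E_P\log J(Y_0,\varepsilon_0)$ is positive. A state then has several preimages, and the noise can be made to reveal which of them occurred.

**Proposition 3.** *Assume (A1)–(A4) and $\Sigma>0$. For every $m\ge1$ and every $x\in[0,\Sigma)$, there is an admissible $Q$ with $\|Q-P\|_m=0$ and $I(Q)=x$.*

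**Proof.** *Labelling the preimages.* The smallest singular value of $DF_e(y)$ is at least $J(y,e)/\|DF_e\|_\infty^{d-1}$. By Remark 1, $F_e$ is therefore a diffeomorphism on the ball with center $y$ and radius $c_0J(y,e)(1+\|e\|)^{-d}$, for some $c_0>0$. Let $B(y,e)$ be the largest dyadic cube of side at most $1$ that contains $y$ and lies in this ball. Put $B_t=B(Y_t,\varepsilon_t)$.

The level of this cube is at most $C\chi(y,e)$. So $H(B_0)<\infty$ under $P$, by Proposition 1(iii) and (3). We claim that, under $P$,

$$H_*:=H(B_0\mid Y_1,(\varepsilon_s)_{s\le0})\ge\Sigma. \tag{4}$$

This is a version of Ruelle's inequality for the folding entropy [14]. Let $h_n$ be the conditional differential entropy of $Y_n$ given $\varepsilon_0^{n-1}$. Then $h_0$ is finite, and $h_n\le h_0$ because $Y_n\sim\pi$.

Given $\varepsilon_0^n$, the state $Y_n$ has a density $g$ that does not involve $\varepsilon_n$. The pair $(Y_{n+1},B_n)$ then has density $g(Y_n)/J(Y_n,\varepsilon_n)$ at its realized value. Taking expected logarithms,

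$$h_n+\Sigma=h_{n+1}+H(B_n\mid Y_{n+1},\varepsilon_0^n),$$

and all the terms are finite by induction. Hence $n^{-1}\sum_{j<n}H(B_0\mid Y_1,\varepsilon_{-j}^0)\ge\Sigma$. The summands decrease to $H_*$, which proves (4).

*The new process.* Put

$$S_t=(Y_{t-m},(\varepsilon_s)_{s<t}),\qquad S'_t=(Y_{t-m+1},(\varepsilon_s)_{s<t}).$$

Both $S'_t$ and $B=B_{t-m}$ are functions of $S_t$, and $S_{t+1}=(S'_t,\varepsilon_t)$. Let $\mu$ be the law of $S_t$ under $P$, and let $w_b=P(B=b\mid S'_t)$. Under $P$, the variables $\varepsilon_{t-m+1},\dots,\varepsilon_{t-1}$ are independent of $\mathcal F_{t-m+1}$. Thus $\mathbb E_P\log(1/w_B)=H_*$.

Divide $[0,1)$ into consecutive intervals $L_b$ of lengths $w_b$. For $\theta\in[0,1)$, define a Markov kernel $K_\theta$ for $S_t$ by drawing $\varepsilon_t$ from the density

$$f(e)\Big\{1-\theta+\theta\,\frac{\mathbb 1[U(e)\in L_B]}{w_B}\Big\}. \tag{5}$$

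If $S_t\sim\mu$, the conditional mean of (5) given $S'_t$ is $f(e)$. So $\varepsilon_t$ has law $\nu$ and is independent of $S'_t$, exactly as under $P$. Therefore $S_{t+1}\sim\mu$.

The stationary chain with kernel $K_\theta$ and marginal $\mu$ defines a law $Q_\theta$ for $(X_t)$, with $\sigma(S_s,\ s\le t)=\mathcal F_t$. We check its properties.

- (C1) holds because $S'_t$ contains all the earlier residuals.
- (C2) holds by Proposition 1(iv).
- $\|Q_\theta-P\|_m=0$, because $S_t\sim\mu$ determines $X_{t-m},\dots,X_{t-1}$.
- Since $K_\theta\ge(1-\theta)K_0$, every invariant set of $K_\theta$ is invariant for $K_0$. The chain $K_0$ is a factor of $P$, so $Q_\theta$ is ergodic.

Finally, the divergence of (5) from $f$ is continuous in $\theta\in[0,1]$. It equals $0$ at $\theta=0$ and $\log(1/w_B)$ at $\theta=1$, and by convexity it lies between these values. By dominated convergence, $I(Q_\theta)$ takes every value in $[0,H_*)$. $\square$

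**Proposition 4.** *Assume (A1)–(A4) and $k=p=1$. For every $m\ge2$,*

$$\sup\{I(Q):\ Q\text{ admissible},\ \|Q-P\|_m=0\}=\max(\lambda_1,0).$$

*Thus $P$ is the only admissible law with its $m$-dimensional marginal if and only if $\lambda_1\le0$.*

**Proof.** For such a $Q$, the pair $(Y_0,\varepsilon_0)$ has the same law as under $P$. The ergodic theorem gives $\Lambda(Q)=\max(\mathbb E_Q\log J,0)=\max(\lambda_1,0)$. Apply Propositions 2 and 3. $\square$

## 4. The General Models Case

When $d\ge2$, the maps $F_e$ can be invertible although $\Lambda>0$. The preceding method then gives nothing, and another construction is needed.

**Proposition 5.** *Assume (A1)–(A4).*

(i) *For all $m\ge1$ and $\epsilon>0$, there is an admissible $Q$ with $\|Q-P\|_m\le\epsilon$ and $I(Q)\ge\Lambda-\epsilon$.*

(ii) *Equality (2) holds.*

(iii) *If $\lambda_1<0$ and $m$ is large enough, $P$ is the only admissible law with $\|Q-P\|_m\le1/m$.*

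**Proof of (ii) and (iii), given (i).** The variable $\log\omega(D\Phi_n(Y_0))$ is a function of $n+p$ consecutive observations. It lies between $0$ and $C\sum_{t<n}\log(2+\|\varepsilon_t\|)$, and this bound has the same law for all admissible $Q$. So its expectation tends to its value under $P$ as $\|Q-P\|_{n+p}\to0$. With Proposition 2, this gives the upper bound in (2). The lower bound is (i).

If $\lambda_1<0$, choose $n$ and $L$ with $\mathbb E_P\max(\log\|D\Phi_n(Y_0)\|,-L)<0$. By the same argument, this inequality persists for admissible $Q$ close to $P$. All the exponents of such a $Q$ are negative, so $I(Q)\le\Lambda(Q)=0$. $\square$

The rest of the section proves (i). We may assume $\Lambda>0$, and we let $u$ be the number of positive exponents. The plan is to encode the cube containing the state in the current residual, once every $N$ steps. The code is adapted to the knowledge of an observer of the residuals, so that these remain i.i.d. The expansion of the dynamics then renews the observer's uncertainty at a rate close to $\Lambda$.

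### 4.1. The Construction

Fix $\eta\in(0,1)$. For an integer $N$, let $\Psi_i=F_{\varepsilon_{(i+1)N-1}}\circ\dots\circ F_{\varepsilon_{iN}}$. With $C(\ell,d)$ as in Theorem A4, put

$$\beta_i=\max\Big(1,\max_{1\le j\le\ell}\delta^{j-1}\|D^j\Psi_i\|_\infty\Big),\qquad\Gamma_i=C(\ell,d)\,\beta_i^{u/\ell}.$$

Suppose that the noise is i.i.d. with law $\nu$. As $\delta\to0$, $\mathbb E\log\beta_i$ tends to $\mathbb E\log^+\|D\Psi_i\|_\infty$, which is at most $CN$ with $C$ depending only on the model. We can therefore choose first $\ell$, then any sufficiently large $N$, and then $\delta$, so that

$$\mathbb E\log\Gamma_i\le\eta N. \tag{6}$$

By (3) and Proposition 1(ii), we can next choose $R$ so that, for every process covered by that statement,

$$H([Y_t]\mid A_R(Y_t))\le1. \tag{7}$$

Write $A=A_R$. It takes values in a finite set $\mathcal A$, with $K$ elements say.

By splitting the digits of $U$, we obtain functions $Z_{r,a}(e)$ of $U(e)$, for $r\ge1$ and $a\in\mathcal A$, that are i.i.d. standard exponential under $\nu$. For a positive probability vector $q$ on $\mathcal A$, let

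$$W_{r,q}(e)=\arg\min_a Z_{r,a}(e)/q(a).$$

Then $\nu(W_{r,q}=a)=q(a)$. Given $W_{r,q}=a$, the variable $Z_{r,a}$ has the law of $q(a)\xi$, with $\xi$ standard exponential. This exponential race is used in [15]. Its effect can be detected without knowing $q$, as in the watermark of [16].

For each $r$, we define a law $Q_r$ for $(Y_t,\varepsilon_t)_{t\ge0}$, with $Y_{t+1}=F_{\varepsilon_t}(Y_t)$. The state $Y_0$ is uniform on $D_0=[0,\delta)^d$. At all times other than $N,2N,\dots$, the residual is drawn from $\nu$, independently of the past. At time $jN$, $j\ge1$, put

$$\mathcal G_j=\sigma\big(\varepsilon_0^{jN-1},\ [Y_N],\dots,[Y_{(j-1)N}]\big),\qquad A_j=A(Y_{jN}).$$

Let $w_j$ be the conditional law of $A_j$ given $\mathcal G_j$. Put $q_j=(1-\eta)w_j+\eta/K$ and $W=W_{r,q_j}$. Given the past, draw $\varepsilon_{jN}$ from the density $\gamma_jf$, where

$$\gamma_j(e)=\frac{(1-\eta)\mathbb 1[W(e)=A_j]+\eta/K}{q_j(W(e))}. \tag{8}$$

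One has $\int\gamma_jd\nu=1$ and $\mathbb E[\gamma_j(e)\mid\mathcal G_j]=1$. Since $\mathcal G_j$ contains the earlier residuals, the residuals are i.i.d. with law $\nu$. So (6), (7) and Proposition 1(ii) apply. Since $\gamma_j$ is a function of $U$, (C2) holds.

We need two more properties. First, $\gamma_j\le K/\eta$, so the conditional density of $X_t$ given the past is bounded. Hence

$$(Y_t,\varepsilon_t)\text{ has a density at most }C'f(e),\text{ with }C'\text{ independent of }t\text{ and }r. \tag{9}$$

Second, let $\mathcal Z_r=\sigma(Z_{r,a},\ a\in\mathcal A)$. For every bounded Borel $g$, and uniformly in $t$,

$$\big|\mathbb E_{Q_r}[g(\varepsilon_t)\mid\mathcal F_t]-\nu(g)\big|\le\frac K\eta\,\|\nu(g\mid\mathcal Z_r)-\nu(g)\|_{L^2(\nu)}\longrightarrow0,\qquad r\to\infty. \tag{10}$$

The convergence follows from Bessel's inequality, because the $\mathcal Z_r$ are independent.

### 4.2. The Growth of the Derivatives

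Lyapunov exponents can drop under small perturbations. We show that this does not happen here, using a reduction due to Furstenberg and Kifer [17].

**Proposition 6.** *One has*

$$\liminf_{r\to\infty}\ \liminf_{n\to\infty}\ \frac1n\mathbb E_{Q_r}\log\|\wedge^uD\Phi_n(Y_0)\|\ge\Lambda.$$

**Proof.** Let $M(y,e)=\wedge^uDF_e(y)$. Its top exponent under $P$ is $\Lambda$, and $\log^+\|M^{\pm1}\|\le C\chi$. A subscript $n$ will denote the product along $n$ steps of an orbit. Consider the Borel functions $\bar M(y,e)$, with values in the invertible matrices of some size, such that:

- $\log^+\|\bar M^{\pm1}\|\le C\chi$ almost everywhere, with the same $C$;
- $\|\bar M_n\|\le\|M_n\|$ almost everywhere, for every $n$;
- the top exponent of $\bar M$ under $P$ is $\Lambda$.

The function $M$ is one of them. Choose one of minimal size. Null sets cause no difficulty, because $(Y_0,\varepsilon_0^{n-1})$ has a density under $Q_r$ and a positive density under $P$.

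Consider the Markov chain $(y,v)\mapsto(F_\varepsilon(y),\bar Mv/\|\bar Mv\|)$, where $v$ is a unit vector, $\bar M=\bar M(y,\varepsilon)$ and $\varepsilon\sim\nu$. Every invariant law $\mu$ of this chain has first marginal $\pi$. We claim that

$$\iint\log\|\bar M(y,e)v\|\,d\mu(y,v)\,d\nu(e)\ge\Lambda. \tag{11}$$

Otherwise, the integral equals some $\Lambda'<\Lambda$ for an ergodic $\mu$. Let $\mu_y$ be the conditional law of $v$, and let $L(y)$ be the range of the matrix $\int vv^\top d\mu_y$. Invariance gives $\bar M(y,e)L(y)\subset L(F_e(y))$ almost everywhere. So $\dim L(Y_t)$ is nondecreasing, and hence constant under $P$.

By the ergodic theorem, $\mu_y$-almost every $v$ grows at rate $\Lambda'$. These vectors span $L(y)$. Thus the restriction of $\bar M$ to $L$ has top exponent $\Lambda'$, and $L$ is a proper nonzero subspace.

In measurable orthonormal bases adapted to $L\oplus L^\perp$, the matrix $\bar M$ is block triangular. By Theorem A3, its diagonal block on $L^\perp$ has top exponent $\Lambda$. This block also has the other two properties, which contradicts minimality. This proves (11).

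Now fix a unit vector $v_0$, and let $v_{t+1}$ be the normalization of $\bar M(Y_t,\varepsilon_t)v_t$. Take any sequences $r_i,n_i\to\infty$. Let $\mu_i$ be the average over $t<n_i$ of the laws of $(Y_t,v_t,\varepsilon_t)$ under $Q_{r_i}$. Then

$$\frac1{n_i}\mathbb E_{Q_{r_i}}\log\|M_{n_i}\|\ge\int\log\|\bar M(y,e)v\|\,d\mu_i. \tag{12}$$

The $\mu_i$ are tight. By (10), a subsequence converges weakly to a law of the form $\mu\otimes\nu$.

By (9), tightness and Lusin's theorem, $\bar M$ is continuous on a compact set whose complement has arbitrarily small mass under all the $\mu_i$ and under their limit. So the convergence extends to bounded continuous functions of $(y,v,e,\bar M(y,e))$.

Apply this to $g(F_e(y),\bar Mv/\|\bar Mv\|)-g(y,v)$, with $g$ bounded and continuous. Its $\mu_i$-integral is $O(1/n_i)$ by telescoping, so $\mu$ is invariant. By Proposition 1(iii), the integrand in (12) is uniformly integrable. Hence the right-hand side of (12) converges along the subsequence to the integral in (11). As the sequences were arbitrary, the result follows. $\square$

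From now on, fix $r$ such that the inner limit inferior in Proposition 6 exceeds $\Lambda-\eta$.

### 4.3. The Entropy Study

We now turn growth into uncertainty. The volume estimate follows the use of Yomdin's theory in [18,19].

**Proposition 7.** *Under $Q_r$,*

$$\liminf_{n\to\infty}\frac1{nN}\sum_{j=1}^nH(A_j\mid\mathcal G_j)\ge\Lambda-2\eta-\frac1N.$$

**Proof.** Put $D_j=\{y\in D_0:\ \Phi_{iN}(y)\in[Y_{iN}],\ 1\le i\le j\}$, and let $|D_j|$ be its volume. For fixed noise, $\gamma_1,\dots,\gamma_j$ depend on $Y_0$ only through the cubes $[Y_N],\dots,[Y_{jN}]$. By Bayes' formula, $Y_0$ is therefore uniform on $D_j$ given $\mathcal G_{j+1}$. Given $\mathcal G_j$, the realized cube $[Y_{jN}]$ thus has probability $|D_j|/|D_{j-1}|$. Consequently,

$$\sum_{j=1}^nH([Y_{jN}]\mid\mathcal G_j)=\mathbb E\log\frac{|D_0|}{|D_n|}. \tag{13}$$

Next we show that, for every value of the noise and of the cubes,

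$$\frac1{|D_0|}\int_{D_n}\|\wedge^uD\Phi_{nN}(y)\|\,dy\le\binom du\prod_{i<n}\Gamma_i. \tag{14}$$

Rescale space by $1/\delta$. The cubes become unit cubes, and the derivatives of orders $1,\dots,\ell$ of the rescaled $\Psi_i$ are bounded by $\beta_i$. Take a slice of $D_0$ parallel to a coordinate $u$-plane, with unit $u$-vector $z$. This slice is a chart in the sense of Theorem A4.

Apply that theorem $n$ times. Up to a null set, the part of the slice lying in $D_n$ is covered by the images of at most $\prod_{i<n}\Gamma_i$ maps whose compositions with $\Phi_{nN}$ are charts. The $u$-dimensional Jacobian of a chart is at most $1$. By the area formula, the integral of $\|(\wedge^uD\Phi_{nN})z\|$ over this part of the slice is at most $\prod_{i<n}\Gamma_i$. Integrating over the parallel slices and summing over the $\binom du$ choices of $z$ gives (14).

Jensen's inequality given $\mathcal G_{n+1}$, together with (14) and (6), yields

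$$\mathbb E\log\|\wedge^uD\Phi_{nN}(Y_0)\|\le\mathbb E\log\frac{|D_0|}{|D_n|}+\eta nN+\log\binom du.$$

By (7), $H([Y_{jN}]\mid\mathcal G_j)\le H(A_j\mid\mathcal G_j)+1$. The result now follows from (13) and the choice of $r$. $\square$

### 4.4. The Stationary Process

**Proof of Proposition 5(i).** *Detecting the code.* The vectors $q_j$ depend on the entire history, so we need a fixed function that detects the code. Put

$$\zeta(y,e)=1+\eta^2\big(Z_{r,A(y)}(e)+\eta/K\big)^{-(1-\eta)}.$$

Then $\log\zeta$ is nonnegative and bounded. Since $\int_0^\infty x^{\eta-1}e^{-x}dx\le1/\eta$, one has $\int\zeta(y,e)\,d\nu(e)\le1+\eta$ for all $y$. By the variational inequality for the divergence, every stationary $Q$ with (C1) satisfies

$$I(Q)\ge\mathbb E_Q\log\zeta(Y_0,\varepsilon_0)-\eta. \tag{15}$$

By (8), the conditional law of $\varepsilon_{jN}$ under $Q_r$ dominates $(1-\eta)\,\nu(\cdot\mid W=A_j)$. Under $\nu(\cdot\mid W=A_j)$, the variable $Z_{r,A_j}+\eta/K$ has the law of $q_j(A_j)\xi+\eta/K$, which is at most $q_j(A_j)(1+\xi)$. Put $c_\eta=1+2\log(1/\eta)$. Using Gibbs' inequality in the last step,

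$$\mathbb E_{Q_r}\log\zeta(Y_{jN},\varepsilon_{jN})\ge(1-\eta)^2\,\mathbb E\log\frac1{q_j(A_j)}-c_\eta\ge(1-\eta)^2H(A_j\mid\mathcal G_j)-c_\eta. \tag{16}$$

*Averaging.* Set $X_t=0$ for $t<-p$, and average the shifts of $Q_r$ by $t=1,\dots,nN$. These averages are tight. Let $\bar Q$ be a weak limit point, which is stationary.

The residuals are continuous functions of the observations, so $\bar Q$ satisfies (C1). Condition (C2) can be tested against bounded continuous functions of finitely many past observations. It passes to the limit because $\varepsilon_0$ has the fixed law $\nu$.

By (9) and Lusin's theorem, the expectation of $\log\zeta(Y_0,\varepsilon_0)$ also passes to the limit. From (15), (16) and Proposition 7,

$$I(\bar Q)\ge(1-\eta)^2\Big(\Lambda-2\eta-\frac1N\Big)-\frac{c_\eta}N-\eta. \tag{17}$$

Put $\Delta(Q)=\mathbb E_Q\|\mathcal L(\varepsilon_0\mid\mathcal F_0)-\nu\|_{TV}$. This is the total variation distance between the joint law of the past and $\varepsilon_0$, and the product of the law of the past with $\nu$. It is therefore convex and weakly lower semicontinuous. Only one step in $N$ was modified, so $\Delta(\bar Q)\le1/N$.

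*Ergodicity.* Decompose $\bar Q$ into ergodic components. Almost all of them satisfy (C1), because the i.i.d. law is ergodic. The invariant $\sigma$-algebra is contained in $\mathcal F_0$ up to null sets. So the conditional law of $\varepsilon_0$ given $\mathcal F_0$ under $\bar Q$ also serves for almost every component. Hence almost all components are admissible, and $I(\bar Q)$ and $\Delta(\bar Q)$ are the averages of their values on the components.

The components with $\Delta>N^{-1/2}$ have total weight at most $N^{-1/2}$, and $I\le C_0$ by Proposition 2. Thus some admissible $Q$ satisfies

$$\Delta(Q)\le N^{-1/2},\qquad I(Q)\ge I(\bar Q)-C_0N^{-1/2}. \tag{18}$$

*Closeness to the model.* Replace the conditional laws of the residuals by $\nu$, one at a time. This shows that the law of $(Y_0,\dots,Y_{n+m})$ under $Q$ is within $(n+m)\Delta(Q)$ of that of the model chain with the same initial law. By Proposition 1(i) and (ii), for every $n$,

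$$\|Q-P\|_m\le(n+m)N^{-1/2}+C\varrho^n. \tag{19}$$

Choose $n$ large, then $\eta$ small, and then $N$ large. Inequalities (17)–(19) give the result. $\square$

## 5. Examples

### 5.1. Unidimensional Case

In this section, $f$ is the standard Gaussian density. The first two examples have nonsmooth coefficients and are checked directly. In both, $T(x)=2\,\mathrm{dist}(x,\mathbb Z)$, and $\{x\}$ is the fractional part of $x$.

**Example 1 (correct moments, wrong risk).** Let $V=1$, $c=\sqrt{2\log2}$ and $S=(-c,0)\cup(c,\infty)$. The densities $2f\mathbb 1_S$ and $2f\mathbb 1_{-S}$ both have mean $0$ and variance $1$, and their average is $f$. Draw $\varepsilon_t$ from the first if $\{X_{t-1}\}<1/2$, and from the second otherwise.

Suppose that $\{X_{t-1}\}$ is uniform and independent of the earlier residuals. Then $T(X_{t-1})$ is uniform on $[0,1]$ and independent of the half-interval containing $\{X_{t-1}\}$. So $\varepsilon_t$ is standard Gaussian, and $T(X_{t-1})$, $\varepsilon_t$ and the earlier residuals are independent. It follows that $\{X_t\}$ is uniform and independent of the residuals up to time $t$.

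By induction, the stationary chain has i.i.d. Gaussian residuals. It is ergodic, because the transition density of $\{X_t\}$ is bounded below. It is thus admissible, with $I=\log2=\log|T'|$. Violations of the model's lower 5% prediction bound form an i.i.d. Bernoulli(0.05) sequence. Yet their conditional probability given the past is always either $0$ or $0.10$.

**Example 2 (the noise density is not identified).** Let $V(x)=v_0$ if $\{x\}<1/2$ and $V(x)=v_1$ otherwise, where $v_0\ne v_1$ are positive and $v_0^2+v_1^2=2$. Take the usual stationary solution of (1), with Gaussian noise independent of the past.

The same induction shows that $\varepsilon'_t=V(X_{t-1})\varepsilon_t$ is i.i.d. Its law is the equal mixture of $\mathcal N(0,v_0^2)$ and $\mathcal N(0,v_1^2)$. It has variance $1$, and $\mathbb E[\varepsilon'_t\mid\mathcal F_t]=0$. So the same process also satisfies (1) with $V=1$ and a non-Gaussian noise that is i.i.d., standardized and uncorrelated with the past. The model hypotheses of [2] therefore do not determine $f$. Adding the variance condition in (C2) identifies $V$, and hence $f$.

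**Example 3 (smooth models).** The family simulated in [2] is $T(x)=(\theta_0+\theta_1e^{-0.03x^2})x$, $V(x)=\sqrt{\theta_2+\theta_3x^2}$. It satisfies (A1)–(A4) when $\theta_2,\theta_3>0$ and $\mathbb E\log(|\theta_0|+\sqrt{\theta_3}|\varepsilon|)<0$. For (A4), take $c=1/2$ and use $\int J(x,e)^{-1/2}d\nu(e)\le C|V'(x)|^{-1/2}$. So Proposition 4 applies to it.

The model $X_t=L\sin X_{t-1}+\varepsilon_t$, $L>0$, also satisfies (A1)–(A4). The Fourier series of $\log|\cos x|$ gives

$$|\lambda_1-\log(L/2)|\le\sum_{j\ge1}e^{-2j^2}/j<0.136.$$

For $L\le1.74$, conditions (C1), (C2) and the law of $(X_1,X_2)$ determine the process. For $L\ge2.3$ they do not, even together with the law of $(X_1,\dots,X_m)$ for any fixed $m$.

### 5.2. Bidimensional Case

**Example 4.** Let $X_t=L\sin X_{t-1}+bX_{t-2}+\varepsilon_t$, with $L>0$ and $0<|b|<1$. Assumptions (A1)–(A4) hold with the norm $\max(|y_1|,\sqrt{|b|}\,|y_2|)$. The maps $F_e$ are diffeomorphisms and $\Sigma=\log|b|<0$, so Proposition 3 does not apply.

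Successive coordinates of a tangent vector have ratios $\rho_t=L\cos X_{t-1}+b/\rho_{t-1}$, where $\rho_{t-1}$ is $\mathcal F_{t-1}$-measurable. For any real $\kappa$, there is a complex $z$ such that

$$|L\cos x+\kappa|=\tfrac L2\,|e^{ix}-z|\,|e^{ix}-1/z|.$$

Expanding the logarithms in Fourier series gives

$$\mathbb E_P[\log|\rho_t|\mid\mathcal F_{t-1}]\ge\log(L/2)-2\sum_{j\ge1}e^{-j^2/2}/j>\log(L/2)-1.36.$$

Hence, for $L\ge8$, the limit in (2) is $\lambda_1\ge\log(L/2)-1.36>0$.

## 6. Conclusions

Under (A1)–(A4), the sum of the positive Lyapunov exponents measures how much dependence on the past can remain, near the model, when the residuals and the first two conditional moments are all correct. For a model with $\lambda_1>0$, a complete validation must compare the residuals with past observations, and not only with each other. It must also go beyond conditional means and variances.

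The results concern the residuals of a fixed model, and the effect of estimating $T$ and $V$ has not been studied. The processes of Section 4 carry their information in the fine digits of occasional residuals, so it may be hard to exploit in practice, unlike in Example 1. We do not know whether values close to $\Lambda$ can be reached with exactly matching marginals when some exponents are negative.

## Appendix A

### Appendix A.1. Geometric Ergodicity ([20], Chapters 15–16)

**Theorem A1.** *Let a Markov kernel on $\mathbb R^d$ have an iterate with a positive, jointly continuous density. Suppose that $\mathbb E_y|Y_1|^\alpha\le\rho|y|^\alpha+C$ for some norm, some $\alpha>0$ and some $\rho<1$. Then there is a unique invariant law $\pi$, and $\|\mathcal L_y(Y_n)-\pi\|_{TV}\le C'(1+|y|^\alpha)\varrho^n$ for some $\varrho<1$.*

### Appendix A.2. Lyapunov's Convexity Theorem ([21], Theorem 5.5)

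**Theorem A2.** *The range of a finite non-atomic measure with values in a finite-dimensional space is convex.*

### Appendix A.3. Block Triangular Products ([17,22])

**Theorem A3.** *Let $(M_t)$ be a stationary ergodic sequence of invertible matrices with the same $2\times2$ block triangular form and with $\mathbb E\log^+\|M_0^{\pm1}\|<\infty$. Its top Lyapunov exponent is the larger of the top exponents of its two diagonal blocks.*

### Appendix A.4. The Yomdin–Gromov Lemma ([23,24])

Fix $\ell\ge1$ and $1\le u\le d$. A *chart* is a $C^\ell$ map $\sigma:(0,1)^u\to\mathbb R^d$ whose derivatives of orders $1,\dots,\ell$ have norm at most $1$.

**Theorem A4.** *There is a constant $C(\ell,d)$ with the following property. Let $\sigma$ be a chart and $B$ a unit cube. Let $G:\mathbb R^d\to\mathbb R^d$ be $C^\ell$, with derivatives of orders $1,\dots,\ell$ bounded by $\beta\ge1$. Then $(G\circ\sigma)^{-1}(B)$ is covered, up to a null set, by the images of at most $C(\ell,d)\beta^{u/\ell}$ maps $\psi:(0,1)^u\to(0,1)^u$ of class $C^\ell$, for each of which $G\circ\sigma\circ\psi$ is a chart.*
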